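# A Sharp Representer Theorem for Positive Functions in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex loss minimization over the nonnegative functions of a reproducing kernel Hilbert space on $\mathbb R^d$, penalized by the norm of the function. The representer theorem that Bagnell and Farahmand stated for the Sum-of-Squares (SoS) form of this problem does not hold, and its known repair changes the penalty. We keep the penalty and determine how many kernel centres are needed. For analytic translation-invariant kernels on a compact domain, $O(\log^{d-1}(1/\varepsilon))$ centres give a nonnegative function within relative error $\varepsilon$ of the solution, uniformly over all losses and all data sets of a given size. Inverse multiquadric kernels attain this order. For the Gaussian kernel we obtain the same exponent within the SoS cone and prove that it is optimal, while any linear space chosen independently of the outputs needs exponent $d$.

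## 1 Introduction

Our aim is to find the right representer theorem for a kernel estimator that must be nonnegative everywhere. Without this constraint, the estimator is a combination of kernel functions centred at the $n$ inputs. Nonnegativity imposes one inequality at every point of the domain, so further centres may be needed. We ask how many.

Bagnell and Farahmand [4] start from a kernel $\kappa$ with feature map $\phi$ and consider the cone $\mathcal S$ of functions $\phi(x)^\top Q\phi(x)$ with $Q\succeq0$. They penalize the norm of the function in the reproducing kernel Hilbert space (RKHS) of $\kappa^2$. Their main theorem asserts that a unique minimizer exists in $\mathcal S$ and that the inputs suffice as centres.

Marteau-Ferey et al. [13] pointed out that this representation is incorrect. They proved that if one penalizes the *operator* $Q$, there is a solution of the form $\sum_{i,j}B_{ij}\kappa(X_i,\cdot)\kappa(X_j,\cdot)$. Muzellec et al. [17] and Shali and van Waarde [20] extend that approach. It defines a different estimator, because many operators give the same function.

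For the norm of the function, constrained spline theory describes the solution through a projection or a multiplier measure, cf. Micchelli and Utreras [15] and Utreras [21]. These descriptions are not finite. Aubin-Frankowski and Szabó [2, 3] obtain finite feasible approximations by placing centres on a net, with error bounds polynomial in its mesh. Gaussian SoS models can be compressed to roughly $\log^d(1/\varepsilon)$ base points, cf. Rudi and Ciliberto [19] and Marteau-Ferey et al. [14].

We show that the correct exponent is $d-1$. The extra centres are needed only near the zeros of the solution, which lie on an analytic hypersurface. Altschuler and Parrilo [1] proved a comparable drop in dimension for kernel approximation on a given algebraic variety. Here the hypersurface depends on the data and may be singular and transcendental. Moreover, the mass of the multiplier is not controlled by the norm of the solution when inputs are close together. Our bound is uniform in spite of this, and we construct learning problems that attain it.

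Section 2 proves the representer theorem. It also shows that SoS functions are dense, in the RKHS norm, among all nonnegative functions of the space. Section 3 proves the lower bounds. Section 4 gives two examples, one of which shows that the existence claim of [4] fails as well.

## 2 Positive Functions in an RKHS

### 2.1 Losses

Let $\mathcal X\subset\mathbb R^d$ be closed and let $X_1,\dots,X_n\in\mathcal X$. We allow any empirical loss
$$L_n(f)=\ell\big(f(X_1),\dots,f(X_n)\big),\qquad \ell:\mathbb R^n\to[0,\infty)\text{ convex}.$$
This covers the losses of [4]. The lower bounds use only the squared loss $\frac1n\sum_i(f(X_i)-Y_i)^2$.

We write $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^d$. The positive constants $c$ and $C$ may change from line to line.

### 2.2 Kernels, Nonnegative Functions, and Sums of Squares

We call a kernel *admissible* if
$$\kappa(x,y)=\int e^{i\omega\cdot(x-y)}\rho(\omega)\,d\omega,\qquad |\kappa(x,y)|\le C(1+|x-y|)^{-d-\delta},$$
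where $\delta>0$ and $\rho$ is even, continuous, integrable and strictly positive. We call it *analytic* if in addition $\int e^{2a|\omega|}\rho(\omega)\,d\omega<\infty$ for some $a\in(0,1]$. Matérn kernels are admissible. The Gaussian kernel $e^{-|x-y|^2/4}$ and the inverse multiquadrics $(1+|x-y|^2)^{-s}$, $s>d/2$, are analytic. Other bandwidths follow by rescaling.

Let $\mathcal H$ and $\mathcal H'$ be the RKHSs on $\mathbb R^d$ of $\kappa$ and $\kappa'=\kappa^2$, and put $\phi(x)=\kappa(x,\cdot)$. Unmarked norms and inner products are those of $\mathcal H'$. If $f(x)=\int e^{i\omega\cdot x}\tilde f(\omega)\,d\omega$, then
$$\|f\|^2=\int|\tilde f|^2/\varrho,\qquad \varrho=\rho*\rho .$$
The density $\varrho$ is bounded, continuous and positive. Call a real function *band-limited* if its Fourier transform is smooth and compactly supported. Such functions belong to both spaces. When $\kappa$ is analytic, the Cauchy–Schwarz inequality shows that every $f\in\mathcal H'$ extends holomorphically, with
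$$|f(z)|\le C\|f\|\qquad(|\operatorname{Im}z|<a).\tag{1}$$

Define the cones
$$\mathcal P=\{f\in\mathcal H': f\ge0\text{ on }\mathcal X\},$$
$$\mathcal S=\{f\in\mathcal H': f(x)=\langle\phi(x),Q\phi(x)\rangle_{\mathcal H}\text{ on }\mathbb R^d\text{ for a bounded }Q\succeq0\}.$$
All our statements remain true if $Q$ is required to be of trace class. The objective is
$$J(f)=L_n(f)+\lambda\|f\|^2,\qquad\lambda>0.$$
Minimizing $J$ over $\mathcal P$ and over $\mathcal S$ corresponds to problems (1) and (4) of [4], respectively.

For a measure $\nu$, write $K\nu=\int\kappa'(z,\cdot)\,d\nu(z)$. An *expansion with $N$ centres* is a function $\sum_{j=1}^Nc_j\kappa'(z_j,\cdot)$ with $c_j\in\mathbb R$ and $z_j\in\mathbb R^d$. The expansions centred at the inputs form a space $\mathcal H'_n$.

For the Gaussian kernel, expansions are the functions $e^{-|x|^2/2}\sum_jc_je^{x\cdot z_j}$. By Bargmann [5], $\|x^\beta e^{-|x|^2/2}\|^2=\beta!$ for each multi-index $\beta$. Also, $\mathcal H$ consists of the functions $h=e^{-|x|^2/4}H$, with $H$ entire and real on $\mathbb R^d$, for which
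$$\|h\|_{\mathcal H}^2=(2\pi)^{-d}\int_{\mathbb C^d}|H(z)|^2e^{-|z|^2/2}\,dz<\infty.\tag{2}$$

### 2.3 Representer Theorem

**Theorem 1 (Representer Theorem).** *Let $\kappa$ be admissible, $L_n$ convex and $\lambda>0$.*

*(a) $J$ has a unique minimizer $\hat f$ over $\mathcal P$. If $\mathcal X=\mathbb R^d$, then $\mathcal S$ is dense in $\mathcal P$, we have $\inf_{\mathcal S}J=J(\hat f)$, and every minimizing sequence in $\mathcal S$ converges to $\hat f$.*

*(b) There are $\alpha\in\mathbb R^n$ and a measure $\mu\ge0$, supported on $\{x\in\mathcal X:\hat f(x)=0\}$, such that*
$$\hat f=\sum_{i=1}^n\alpha_i\kappa'(X_i,\cdot)+K\mu.\tag{3}$$

*(c) Let $\kappa$ be analytic and $\mathcal X$ compact. For every $\varepsilon\in(0,\frac12]$ there is an expansion $f_\varepsilon\in\mathcal P$ with $N$ centres such that*
$$\|f_\varepsilon-\hat f\|\le\varepsilon\|\hat f\|,\qquad N\le C\log^{d-1}(1/\varepsilon).\tag{4}$$
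*The constant depends only on $n$, $\kappa$ and $\mathcal X$.*

*(d) Let $\kappa$ be Gaussian and $\mathcal X=\mathbb R^d$. Then $\mu$ has compact support, and (4) holds with an expansion $f_\varepsilon\in\mathcal S$. The constant depends only on $n$, $d$ and the radius $R$ of a ball containing the inputs and $\operatorname{supp}\mu$.*

*(e) In the setting of (d) with $d=1$, the function $\hat f$ is itself an expansion with at most $2n-1$ centres. It is a sum of two squares of elements of $\mathcal H$, and hence the unique minimizer over $\mathcal S$.*

Part (b) is a multiplier rule of the kind found in [15, 21]. The main assertions are (c) and (d), for which we need three lemmas. The first is an analytic counterpart of the dimension count in [1], proved by classical Weierstrass division.

**Lemma 2.** *Let $\Omega\subset\mathbb C^d$ be open and connected and let $D\subset\Omega$ be compact. Let $\mathcal E$ be a family of holomorphic functions on $\Omega$ that is compact under locally uniform convergence and does not contain $0$. There is a constant $C$ with the following property. For every $p\in\mathcal E$ and integer $m\ge1$, there is a space $V$ of bounded Borel functions on $Z=D\cap p^{-1}(0)$ such that $\dim V\le Cm^{d-1}$ and*
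$$\inf_{v\in V}\sup_Z|F-v|\le C2^{-m}\sup_\Omega|F|$$
*for all bounded holomorphic $F$ on $\Omega$.*

*Proof.* Fix $p_0\in\mathcal E$ and a point of $D$. Choose affine coordinates $(y',t)\in\mathbb C^{d-1}\times\mathbb C$ centred there, with $p_0(0,\cdot)\not\equiv0$ near $0$. Choose $r$ and then $r'$ so that the polydisc $\{|y'|_\infty\le2r',|t|\le2r\}$ lies in $\Omega$ and $p_0$ has no zero in it with $|t|=r$.

By Rouché's theorem, for all $p$ in a neighbourhood of $p_0$ and all $|y'|_\infty\le2r'$, the function $p(y',\cdot)$ has the same number $k$ of zeros in $|t|<r$. Let $W(y',\cdot)$ be the monic polynomial with these zeros. Its coefficients are bounded, and holomorphic in $y'$ by the argument principle. Moreover, $|W(y',\zeta)|\ge r^k$ when $|\zeta|=2r$. Hence
$$G(y',t)=\frac1{2\pi i}\oint_{|\zeta|=2r}\frac{F(y',\zeta)}{W(y',\zeta)}\,\frac{W(y',\zeta)-W(y',t)}{\zeta-t}\,d\zeta$$
is a polynomial in $t$ of degree less than $k$, with holomorphic coefficients bounded by $C\sup_\Omega|F|$. By Cauchy's formula, $G=F$ wherever $W=0$.

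Truncate the Taylor series of these coefficients to degree less than $m$ in each variable. On the patch $\{|y'|_\infty<r',|t|<r\}$, Cauchy's estimates bound the error by $C2^{-m}\sup_\Omega|F|$. The truncation lies in a fixed space of dimension $km^{d-1}$.

Finitely many products of such a neighbourhood and such a patch cover $\mathcal E\times D$. For a given $p$, the patches whose neighbourhoods contain $p$ cover $D$. Partition $Z$ into Borel pieces subordinate to them, and let $V$ be the direct sum of the corresponding spaces. □

The next lemma compresses the multiplier. It combines moment matching, as used for mixtures by Ghosal and van der Vaart [9], with the interpolation formula of Kergin [10]. The latter removes any dependence on the mass of $\mu$ or the separation of the inputs. Put $\Omega_t=\{z\in\mathbb C^d:\operatorname{dist}(z,B_R)<t\}$, a convex set, and $|F|_*=\sup_{\Omega_{a/2}}|F|$.

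**Lemma 3.** *Let $\kappa$ be analytic. Let $\nu=\sum_{i=1}^n\alpha_i\delta_{X_i}+\mu$, where the $X_i$ lie in $B_R$ and $\mu\ge0$ is a finite measure on $B_R$. Suppose that $f=K\nu$ is nonzero and vanishes on $\operatorname{supp}\mu$. For every integer $m\ge1$ there is a measure $\mu_m\ge0$ consisting of at most $Cm^{d-1}$ atoms in $\operatorname{supp}\mu$ such that*
$$\Big|\int F\,d(\mu-\mu_m)\Big|\le C2^{-m}\|f\|\,|F|_*\tag{5}$$
*for all bounded holomorphic $F$ on $\Omega_{a/2}$. The constant depends only on $n$, $\kappa$ and $R$.*

*Proof.* Normalize $\|f\|=1$. By dilating a band-limited function that equals $1$ at the origin, we obtain a band-limited $b$ with $|b-1|\le\frac12$ on $\Omega_a$. Put $w(y)=\prod_i|y-X_i|^2$. This polynomial has bounded coefficients and vanishes at the inputs, so
$$\int bw\,d\mu=\int bw\,d\nu=\langle bw,f\rangle\le C.\tag{6}$$

*(Division)* For holomorphic $G$ and $u\in B_R$,
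$$G(y)=G(u)+\sum_{j=1}^d(y-u)_j\int_0^1\partial_jG\big(u+t(y-u)\big)\,dt.$$
Let $(u_1,\dots,u_{2n})=(X_1,X_1,\dots,X_n,X_n)$. Apply the identity to $F/b$ at $u_1$, then to each resulting integral at $u_2$, and so on. This gives
$$F=bP+\sum_{\gamma\in\{1,\dots,d\}^{2n}}b\,w_\gamma F_\gamma,\qquad w_\gamma(y)=\prod_{k=1}^{2n}(y-u_k)_{\gamma_k},\tag{7}$$
where $P$ is a polynomial of degree less than $2n$ and the $F_\gamma$ are holomorphic. Only derivatives of $F/b$ of order at most $2n$ occur. By Cauchy's estimates, the coefficients of $P$ and the numbers $\sup_{\Omega_{a/4}}|F_\gamma|$ are therefore at most $C|F|_*$. On $\mathbb R^d$ we have $|w_\gamma|\le w$.

*(Compactness)* The $w_\gamma$ vanish at the inputs. Pairing the real and imaginary parts of $bP$ with $f$ gives $|\int bP\,d\nu|\le C|F|_*$. Thus (6) and (7) imply $|\int F\,d\nu|\le C|F|_*$. Taking $F=f$ yields
$$1=\int f\,d\nu\le C|f|_*.$$
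With (1), this places $f$ in the fixed family of holomorphic functions $p$ on $\Omega_a$ that satisfy $\sup_{\Omega_a}|p|\le C$ and $|p|_*\ge1/C$. That family is compact by Montel's theorem, and none of its members vanishes identically on $\Omega_{a/4}$. Apply Lemma 2 with $\Omega=\Omega_{a/4}$, $D=B_R$ and $p=f$ to obtain a space $V$.

*(Matching)* We use the Richter–Tchakaloff theorem, cf. Bayer and Teichmann [6]: the integrals of $k$ real integrable functions against a finite positive measure are reproduced by a positive measure on at most $k+1$ points of its support. Choose $\mu_m$ to reproduce the integrals of $bP$ for all polynomials $P$ of degree at most $2n$, and of $bw_\gamma v$ for all $\gamma$ and $v\in V$. This takes at most $Cm^{d-1}$ atoms. In particular, $\int bw\,d\mu_m=\int bw\,d\mu\le C$.

Let $v_\gamma\in V$ approximate $F_\gamma$ as in Lemma 2. By (7),
$$\Big|\int F\,d(\mu-\mu_m)\Big|\le\sum_\gamma\int bw\,|F_\gamma-v_\gamma|\,d(\mu+\mu_m)\le C2^{-m}|F|_*.\qquad\square$$

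The third lemma turns a margin of positivity into an SoS certificate.

**Lemma 4.** *Let $\kappa$ be Gaussian and $p(x)=\sum_{j=1}^Nc_je^{x\cdot z_j}$. If $p(x)\ge\eta\sum_je^{x\cdot z_j}$ on $\mathbb R^d$ for some $\eta>0$, then $e^{-|x|^2/2}p\in\mathcal S$, with $Q$ of trace class.*

*Proof.* Let $\psi(z)=c\int_{\mathbb R^d}\exp(iz\cdot\xi-\sum_k\xi_k^4)\,d\xi$. This function is entire and real on $\mathbb R^d$. Choose $c$ so that $\int_{\mathbb R^d}\psi^2=1$. Shifting the contour by $ix/|x|$ gives
$$|\psi(x+iy)|\le C\exp\big(-|x|+C|y|^{4/3}\big).\tag{8}$$
Thus $\Lambda(v)=\int\psi(u)^2e^{-u\cdot v}du$ is continuous near $0$, with $\Lambda(0)=1$. For small $\tau>0$ the hypothesis implies
$$q(t):=\sum_j\frac{c_j}{\Lambda(\tau z_j)}e^{t\cdot z_j}\ge0\qquad(t\in\mathbb R^d).$$
Put $h_t(x)=\tau^{-d/2}e^{-|x|^2/4}\psi((x-t)/\tau)$. The substitution $t=x-\tau u$ gives
$$\int h_t(x)^2q(t)\,dt=e^{-|x|^2/2}p(x).$$
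Let $A=\max_j|z_j|$, and take $\tau$ so small that also $2/\tau>A$. By (2) and (8), with constants depending on $p$ and $\tau$,
$$\int\|h_t\|_{\mathcal H}^2\,q(t)\,dt\le C\iint e^{A|x|+C|y|^{4/3}-(|x|^2+|y|^2)/2}\,dx\,dy<\infty.$$
So $Q=\int h_t\otimes h_t\,q(t)\,dt$ is the required operator. □

*Proof of Theorem 1.* *(Existence and Uniqueness)* The functional $J$ is continuous and strongly convex, and $\mathcal P$ is a closed convex cone. Hence there is a unique minimizer $\hat f$. By the first-order optimality condition, there is a subgradient $-2\lambda\alpha$ of $\ell$ at $(\hat f(X_i))_i$ such that $g=\hat f-\sum_i\alpha_i\kappa'(X_i,\cdot)$ satisfies
$$\langle g,f\rangle\ge0\quad(f\in\mathcal P),\qquad\langle g,\hat f\rangle=0.\tag{9}$$
It follows that $J(f)\ge J(\hat f)+\lambda\|f-\hat f\|^2$ on $\mathcal P$. For (a), only the density remains to be proved.

*(Density)* We smooth with a square, a device familiar from polynomial optimization, cf. Fang and Fawzi [8]. Earlier density results are those of Lasserre [11] for polynomials and of [13] for uniform convergence on compact sets.

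Let $\mathcal X=\mathbb R^d$ and $f\in\mathcal P$. Suppose that $u\in\mathcal H'$ satisfies $\langle u,h^2\rangle\ge0$ for every band-limited $h$. Fix such an $h$ with $\int h^2=1$, and put $\eta_\tau=\tau^{-d}h(\cdot/\tau)^2$. Then $u_\tau(t)=\langle u,\eta_\tau(\cdot-t)\rangle$ is nonnegative.

We have $f\in L^2$ because $\varrho$ is bounded, and $u_\tau\in L^2$ because $\tilde\eta_\tau$ has compact support. Plancherel's theorem gives
$$\langle u,f*\eta_\tau\rangle=\int f(t)u_\tau(t)\,dt\ge0.$$
As $\tau\to0$, dominated convergence on the Fourier side shows that $f*\eta_\tau\to f$ in $\mathcal H'$. Hence $\langle u,f\rangle\ge0$. By the bipolar theorem, $f$ is a limit of finite sums of squares of band-limited functions.

*(Integral Representation)* By (9) and the bipolar theorem, $g=\lim_jK\nu_j$ for some finitely supported measures $\nu_j\ge0$ on $\mathcal X$. The functions $K\nu_j$ are uniformly bounded, while $\kappa'$ is nonnegative and bounded away from zero near the diagonal. So the masses that the $\nu_j$ give to unit balls are uniformly bounded.

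A subsequence therefore converges vaguely to a measure $\mu\ge0$ on $\mathcal X$, and the decay of $\kappa'$ gives $K\mu=g$. Since $\hat f$ is continuous and nonnegative on $\mathcal X$,
$$0\le\int\hat f\,d\mu\le\lim_j\int\hat f\,d\nu_j=\langle g,\hat f\rangle=0.$$
This proves (b).

*(Finite Representation)* In the setting of (c), we may assume $\hat f\ne0$. Choose $B_R\supset\mathcal X$, apply Lemma 3, and put
$$f_m=\sum_i\alpha_i\kappa'(X_i,\cdot)+K\mu_m.$$
Taking the supremum of (5) over the unit ball of $\mathcal H'$ and using (1), we get
$$\|f_m-\hat f\|\le C2^{-m}\|\hat f\|.\tag{10}$$
In particular, $f_m\ge-C2^{-m}\|\hat f\|$ on $\mathcal X$. By compactness there is a fixed expansion with positive coefficients that is at least $1$ on $\mathcal X$. Adding $C2^{-m}\|\hat f\|$ times this expansion to $f_m$ gives an element of $\mathcal P$ with at most $Cm^{d-1}$ centres. It still satisfies (10), with a larger constant. The choice $m=\lceil\log_2(C/\varepsilon)\rceil$ proves (c).

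*(Gaussian Kernel)* Let the inputs lie in $B_r$. Suppose that $z_j\in\operatorname{supp}\mu$, $|z_j|\to\infty$ and $z_j/|z_j|\to\theta$. Some unit ball $U$ of positive $\mu$-measure then lies in $\{y:\theta\cdot y\ge r+2\}$. For large $j$ we have $z_j\cdot y\ge(r+1)|z_j|$ on $U$. By (3),
$$0=e^{|z_j|^2/2}\hat f(z_j)\ge ce^{(r+1)|z_j|}-Ce^{r|z_j|},$$
which is impossible. Hence $\mu$ has compact support.

Assume again that $\hat f\ne0$, and translate so that $B_R$ contains the inputs and $\operatorname{supp}\mu$. Define $f_m$ as before, so that (10) holds. Applying (5) to $F(y)=e^{x\cdot y-y\cdot y/2}$ gives
$$e^{|x|^2/2}|f_m(x)-\hat f(x)|\le\eta\,e^{(R+1)|x|},\qquad\eta=C2^{-m}\|\hat f\|,$$
for all $x\in\mathbb R^d$. Let
$$E(x)=\sum_{k=1}^d\big(e^{\sqrt d(R+1)x_k}+e^{-\sqrt d(R+1)x_k}\big)\ge e^{(R+1)|x|}.$$
The exponential sum $p=e^{|x|^2/2}f_m+2\eta E$ satisfies $p\ge\eta E$, and each exponential $e^{x\cdot z}$ occurring in it is at most $E$. Lemma 4 gives $e^{-|x|^2/2}p\in\mathcal S$. This expansion has at most $Cm^{d-1}$ centres and lies within $C2^{-m}\|\hat f\|$ of $\hat f$. Choosing $m$ as before proves (d).

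*(One Dimension)* We count zeros, as Lindsay [12] does for mixture likelihoods. Descartes' rule [18, Part V] states that a nonzero real exponential sum has at most as many real zeros, counted with multiplicity, as there are sign changes in its coefficients, ordered by exponent.

Let $d=1$ and $\hat f\ne0$. The support of $\mu$ is a compact set of zeros of an entire function, so it is finite. Thus $p=e^{x^2/2}\hat f$ is an exponential sum. By (9), $\sum_i\alpha_i\hat f(X_i)=\|\hat f\|^2>0$, so some $\alpha_i$ is positive. Hence $p$ has at most $n-1$ negative coefficients, and at most $2n-2$ real zeros counted with multiplicity. Every real zero has even multiplicity, so $\mu$ has at most $n-1$ atoms.

The entire function $p$ has order at most one and is nonnegative on $\mathbb R$. In its Hadamard product, keep one factor from each conjugate pair, half of the factors at each real zero, and the square root of the exponential prefactor. The result is an entire function $H$ of order at most one with $p=|H|^2$ on $\mathbb R$. Write $H=H_1+iH_2$, with $H_1,H_2$ entire of order at most one and real on $\mathbb R$. By (2), $h_k=e^{-x^2/4}H_k\in\mathcal H$, and $\hat f=h_1^2+h_2^2$. □

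## 3 Lower Bounds

We first explain how to produce solutions. Let $\Pi$ be the metric projection onto $\mathcal P$. If $g=\sum_i\alpha_i\kappa'(X_i,\cdot)$, then $\Pi g$ minimizes $J$ for the squared loss with outputs
$$Y_i=(\Pi g)(X_i)+n\lambda\alpha_i.\tag{11}$$
Indeed, the gradient of $J$ at $\Pi g$ is then $2\lambda(\Pi g-g)$, which satisfies (9). The same conditions show that, for any $g\in\mathcal H'$ and any finite measure $\mu\ge0$ on $\mathcal X$,
$$f=g+K\mu\in\mathcal P\ \text{ and }\int f\,d\mu=0\quad\Longrightarrow\quad f=\Pi g.\tag{12}$$

**Theorem 5 (Optimality).** *Let $d\ge2$, and let $\mathcal X$ be compact with nonempty interior. In each case below, for every sufficiently small $\varepsilon$, there is a least-squares problem with $n$ observations for which every expansion $f$ with $\|f-\hat f\|\le\varepsilon\|\hat f\|$ has at least $N$ centres.*

*(a) $\kappa$ is an inverse multiquadric, $n\ge n_0(\kappa,\mathcal X)$, and $N=c\log^{d-1}(1/\varepsilon)$.*

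*(b) $\kappa$ is Gaussian, $n\ge d+2$, and $N=c\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)^{d-1}$.*

*Part (b) also holds for $\mathcal X=\mathbb R^d$, with the radius $R>0$ of Theorem 1(d) prescribed arbitrarily.*

The competing expansions may have arbitrary centres and need not be nonnegative. For the Gaussian kernel, a function $\sum_{i,j}B_{ij}\kappa(X_i,\cdot)\kappa(X_j,\cdot)$ is an expansion centred at midpoints of the inputs. So the representation of [13] does not carry over to the present penalty, and neither does any exact expansion of size bounded in terms of $n$ and $d$.

*Proof.* Translate so that $B_{2r}\subset\mathcal X$ for some $r>0$. If $\mathcal X=\mathbb R^d$, take $r=R/2$. Let $\sigma$ be the uniform probability measure on the sphere $|x|=r$. We construct a nonzero function
$$f_0=g_0+K\sigma\in\mathcal P$$
that vanishes on this sphere, where $g_0$ is the limit as $t\to0$ of expansions $g_t$ with $n$ centres in $B_r$. Then $f_0=\Pi g_0$ by (12). The functions $f_t=\Pi g_t$ solve least-squares problems by (11), and $f_t\to f_0$. Surplus inputs receive zero coefficients.

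*(Gaussian Construction)* We have $e^{|x|^2/2}K\sigma(x)=A(|x|^2)$ for an entire function $A$ with positive Taylor coefficients. Put
$$g_0(x)=-e^{-|x|^2/2}\big[A(r^2)+A'(r^2)(|x|^2-r^2)\big].$$
Since $A$ is strictly convex on $[0,\infty)$, the function $f_0$ is nonnegative and vanishes exactly on the sphere.

Take a regular simplex $v_0,\dots,v_d$ with $\sum_jv_j=0$ and $\sum_jv_jv_j^\top=2I$. Define $g_t$ by replacing $|x|^2$ inside the bracket with $t^{-2}\sum_j(e^{tv_j\cdot x}-1)$. This expansion has $d+2$ centres. It converges to $g_0$ because $z\mapsto\kappa'(z,\cdot)$ is a smooth map into $\mathcal H'$.

*(Inverse Multiquadric Construction)* The functions $\Delta^j\kappa'(0,\cdot)$, $j\ge0$, span a dense subspace $\mathcal D$ of the radial functions in $\mathcal H'$. Indeed, a radial function orthogonal to them has $\Delta^jF(0)=0$ for all $j$, so it vanishes by analyticity.

Choose a radial band-limited $b$ with $b\ge\frac12$ on $\mathcal X$, and put $F_*=(|x|^2-r^2)^2b$. Then $F_*\ge\frac12r^2(|x|-r)^2$ on $\mathcal X$. A dense linear subspace is dense in every closed affine subspace of finite codimension. We may therefore choose $g_0\in\mathcal D$ so that the radial function
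$$u=g_0+K\sigma-F_*$$
has arbitrarily small norm and vanishes, together with its radial derivative, at radius $r$. The norm controls second derivatives uniformly, by (1). So we can arrange that $|u(x)|\le\frac14r^2(|x|-r)^2$, and then $f_0=F_*+u$ has the required properties.

If $g_0$ involves powers of $\Delta$ up to $k$, define $g_t$ by replacing $\Delta$ with the finite-difference Laplacian of step $t$. This uses at most $n_0=(2k+1)^d$ centres, and $g_t\to g_0$.

*(Rank)* We adapt Sylvester's catalecticant bound. By comparison of inner products, the map $\kappa'(z,\cdot)\mapsto\phi(z)\otimes\phi(z)$ extends to a linear isometry $\Psi$ from $\mathcal H'$ into the Hilbert–Schmidt operators on $\mathcal H$. It sends an expansion with $k$ centres to an operator of rank at most $k$. Passing to the limit gives $\operatorname{rank}\Psi(g_0)\le n$.

Let $T=\Psi(K\sigma)=\int\phi(y)\otimes\phi(y)\,d\sigma(y)$, with eigenvalues $\lambda_1(T)\ge\lambda_2(T)\ge\cdots$. Every expansion $f$ with $k$ centres satisfies
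$$\|f_0-f\|\ge\|T-\Psi(f-g_0)\|_{\rm op}\ge\lambda_{k+n+1}(T).\tag{13}$$

The nonzero eigenvalues of $T$ are those of the integral operator with kernel $\kappa$ on $L^2(\sigma)$. By the Funk–Hecke formula, the kernel $e^{-v|x-y|^2}$ acts on spherical harmonics of degree $j$ with eigenvalue
$$e^{-2vr^2}\,\Gamma(\tfrac d2)\,(vr^2)^{1-d/2}I_{j+d/2-1}(2vr^2)\ \ge\ e^{-2vr^2}\frac{(vr^2)^j}{(d/2)_j}.$$
Here $(\cdot)_j$ is the rising factorial, and we kept the first term of the series of the modified Bessel function $I$. The Gaussian kernel is the case $v=\frac14$. For the inverse multiquadric, integration against $e^{-v}v^{s-1}dv/\Gamma(s)$ gives the lower bound
$$\frac{(s)_j}{(d/2)_j}\,\frac{r^{2j}}{(1+2r^2)^{j+s}}.$$
The harmonics of degree at most $m$ span a space of dimension at least $\binom{m+d-1}{d-1}$. For $m\ge2$, the operator $T$ thus has at least that many eigenvalues of size at least $\theta_m$, where $\theta_m=e^{-Cm}$ in case (a) and $\theta_m=m^{-Cm}$ in case (b).

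Choose $t$ with $\|f_t-f_0\|\le\varepsilon\|f_0\|$, and let $\hat f=f_t$. If $\|f-\hat f\|\le\varepsilon\|\hat f\|$, then $\|f-f_0\|\le3\varepsilon\|f_0\|$. Let $m$ be the largest integer with $\theta_m>3\varepsilon\|f_0\|$. By (13), $k+n\ge\binom{m+d-1}{d-1}$, which gives both bounds.

*(Radius)* Let $\mathcal X=\mathbb R^d$, and write $f_t=g_t+K\mu_t$ as in (3). Then $K\mu_t\to K\sigma$. As in the proof of Theorem 1(b), the $\mu_t$ are vaguely precompact, and each limit point $\mu$ satisfies $K\mu=K\sigma$. Taking Fourier transforms gives $\mu=\sigma$.

Cover the sphere by finitely many open balls of radius $r/4$ centred on it. For small $t$, each has $\mu_t$-mass at least $c$. On the ball containing $rx/|x|$ we have $x\cdot y\ge r|x|/2$. Hence, uniformly in small $t$,
$$e^{|x|^2/2}f_t(x)\ge ce^{r|x|/2}-C(1+|x|^2)e^{r|x|/4}.$$
The zeros of $f_t$ therefore stay in a fixed ball. Since $f_t\to f_0$ uniformly and $f_0$ vanishes only on the sphere, they lie in $B_{2r}=B_R$ for small $t$. □

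The spaces used in [4, 13] depend only on the inputs, as do those built on a fixed net. The next result shows that no such space achieves the exponent $d-1$.

**Theorem 6 (Linear Spaces).** *Let $\kappa$ be Gaussian, and let the inputs be $d+1$ affinely independent interior points $X_0,\dots,X_d$ of $\mathcal X$. Suppose that a subspace $W\subset\mathcal H'$ satisfies $\operatorname{dist}(\hat f,W)\le\varepsilon\|\hat f\|$ for the least-squares solution of every choice of outputs. Then, for small $\varepsilon$,*
$$\dim W\ge c\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)^d.$$

*Proof.* The points $z=X_0-\sum_{j=1}^dc_j(X_j-X_0)$ with all $c_j>0$ form an open cone with apex $X_0$. It contains a closed cube $D\subset\mathcal X$. For $z\in D$, put
$$f_z(x)=e^{(|z|^2-|x|^2)/2}\Big[e^{(x-z)\cdot z}+\sum_{j=1}^dc_je^{(x-z)\cdot X_j}-\Big(1+\sum_{j=1}^dc_j\Big)e^{(x-z)\cdot X_0}\Big].$$
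Jensen's inequality gives $f_z\ge0$. Also $f_z(z)=0$ and $f_z-\kappa'(z,\cdot)\in\mathcal H_n'$. By (11) and (12), $f_z$ is a least-squares solution, with $\mu=\delta_z$. Its norm is bounded over $D$. Hence each $\kappa'(z,\cdot)$ with $z\in D$ lies within $C\varepsilon$ of $W+\mathcal H_n'$.

Take an equispaced grid of $m^d$ points in $D$, with $m\ge2$, and suppose that $\dim W+d+1<m^d$. The projections onto $W+\mathcal H_n'$ of the kernel functions at the grid points are linearly dependent. So there are coefficients with $\max_z|\gamma_z|=1$ and
$$\Big\|\sum_z\gamma_z\kappa'(z,\cdot)\Big\|\le Cm^d\varepsilon.$$
Let $P$ be the tensor-product Lagrange polynomial of a node with $|\gamma_z|=1$. The absolute values of its coefficients sum to at most $(Cm)^{dm}$, so $\|Pe^{-|x|^2/2}\|\le m^{Cm}$. Pairing this function with the sum above gives $1\le m^{Cm}\varepsilon$, with a larger $C$. This is false when $m$ is the integer part of a sufficiently small multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. □

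The solutions used in this proof have bounded radius $R$, so Theorem 1(d) applies to all of them with a single constant.

## 4 Illustrations

Both examples use the Gaussian kernel on $\mathcal X=\mathbb R^d$.

**The number $2n-1$ is optimal for $d=1$.** Fix $y_0<\dots<y_{2n-2}$. By linear algebra, some nonzero sum $p=\sum_jc_je^{y_jx}$ has double zeros at $y_2,y_4,\dots,y_{2n-2}$. Descartes' rule forces all the $c_j$ to be nonzero and alternating, and it leaves no room for further zeros. After a change of sign, $p\ge0$ and the even-indexed coefficients are positive.

Take the $n$ inputs $y_0,y_1,y_3,\dots,y_{2n-3}$. By (11) and (12), $e^{-x^2/2}p$ is a least-squares solution. Gaussians with distinct centres are linearly independent, so it needs exactly $2n-1$ centres.

**For $d\ge3$, the infimum over $\mathcal S$ need not be attained.** The form
$$M(u)=u_1^4u_2^2+u_1^2u_2^4+u_3^6-3u_1^2u_2^2u_3^2$$
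of Motzkin [16] is nonnegative and is not a sum of squares of polynomials. We use the standard local obstruction that it provides, cf. Bony et al. [7]. The function
$$f(x)=e^{-|x|^2/2}M(e^{x_1}-1,e^{x_2}-1,e^{x_3}-1)$$
is a nonnegative expansion. By (11), it is the solution $\hat f$ of a least-squares problem whose inputs are its centres.

Suppose that $f\in\mathcal S$. Then $f=\|\Phi\|_{\mathcal H}^2$ for the smooth map $\Phi=Q^{1/2}\phi$. Since $f(x)=O(|x|^6)$ at the origin, $t^{-3}\Phi(tx)$ converges as $t\to0$ to an $\mathcal H$-valued cubic form $\Phi_3$. It satisfies $\|\Phi_3(x)\|_{\mathcal H}^2=M(x_1,x_2,x_3)$. The coefficients of $\Phi_3$ span a finite-dimensional space, so $M$ is a sum of squares of polynomials, a contradiction.

By Theorem 1(a), this problem has no minimizer in $\mathcal S$. Some tolerance $\varepsilon>0$ is therefore unavoidable in Theorem 1(d).

## 5 Future Work

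The constant in (4) comes from a compactness argument, and its dependence on $n$ is not explicit. In Theorem 1(d) it also depends on the radius $R$, which is finite for every problem but is determined by the solution. We do not know whether this dependence can be removed, or whether the iterated logarithm in Theorem 5(b) is necessary. For the Gaussian kernel, it also remains open whether $\mu$ is finitely supported for each individual data set when $d\ge2$, and whether the SoS infimum is always attained when $d=2$. Finally, our centres are constructed from the solution. Finding them efficiently from the data is a separate problem.
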